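\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LC}{\mathcal{ALCQM}^{\sf c}}
\newcommand{\eqm}{=_{\sf m}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Set}{{\sf Set}}
\newcommand{\ext}{{\sf ext}}
\newcommand{\pr}{{\sf pr}}
\newcommand{\All}{{\sf All}}
\newcommand{\Gen}{{\sf Gen}}
\newcommand{\Req}{{\sf Req}}
\newcommand{\Glob}{{\sf Glob}}
\newcommand{\has}{{\ni}}
\newcommand{\isin}{{\in}}

\begin{document}

\title{Reasoning for $\mathcal{ALCQ}$ with meta-modelling\\ over full power sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Description Logic $\mathcal{ALCQM}$ equates individuals to concepts and interprets both as well-founded sets, but the only sets it can talk about are the named ones. We introduce $\LC$, where a meta-concept can be defined as the collection of \emph{all} sets that meet a counting condition. The logic also has a membership role, which can be counted from a set to its members and followed backwards without counting. We prove that consistency is decidable over well-founded sets of arbitrary rank. For ontologies that do not assert a concept to be infinite, it is also decidable over hierarchies with finitely many levels. It follows that quantifier-free set theory is decidable when singleton, power set, general union, unordered product, Cartesian product (of Wiener pairs), domain, range and a finiteness predicate are all used together. Consistency is ExpSpace-hard. It becomes undecidable if we add inverse roles, backward counting of membership, or a subset role.

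\keywords{Description Logic, Meta-modelling, Comprehension, Well-founded sets, Multilevel syllogistic, Decidability}
\end{abstract}

\section{Introduction}

Motz, Rohrer and Severi \cite{MRS14} integrate ontologies of different granularity by equating individuals to concepts. In their logic $\mathcal{ALCQM}$, the statement $river \eqm River$ makes the individual $river$ denote the set of all rivers. A concept containing $river$ is then a meta-concept. Models are built from a set $S_0$ of atoms by the recursion $S_{n+1}=S_n\cup\Pow(S_n)$.

The power set thus belongs to the semantics, but the language cannot reach it. We can put named concepts into a meta-concept one by one. We cannot \emph{define} a meta-concept as the collection of all sets of a given kind, and so we miss inconsistencies such as the following.

\begin{example}\label{ex:links}
A link is any set of two rivers. Every link must appear in a budget, and the budget has at most five items. This is inconsistent as soon as there are four rivers, although no link has been named.
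\end{example}

\begin{example}\label{ex:cantor}
Every set of hydrographic objects is declared to be a hydrographic object. This contradicts Cantor's theorem, although there is no membership cycle between names.
\end{example}

Both examples are consistent if a model may choose which sets exist, as in a Henkin-style semantics. They need the standard reading of higher-order logic, where all the sets described do exist. In this paper we add such \emph{comprehension statements} to $\mathcal{ALCQM}$, together with nominals and a membership role, and we prove that consistency remains decidable (Theorem~\ref{thm:main}).

The difficulty comes from the interaction of four features. Comprehension creates polynomially or exponentially many sets. The backward membership role lets each of them demand a set that contains it. Number restrictions limit how many demands one set can serve. Extensionality limits how many sets there are. These are the usual ingredients of an encoding of Diophantine equations, and slightly more expressive power does give one (Theorem~\ref{thm:undec}). Our main tool is a removal lemma: all but a bounded number of the atoms of a model are dispensable, in the sense that the model can be repaired after any of them are deleted. We apply it once to shorten finite models and once to describe infinite models by finite ones.

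\paragraph{Related Work.}
The approach of \cite{MRS14} was extended to $\mathcal{SHIQ}$ in \cite{MRS15}, and its restriction to $\mathcal{ALC}$ is ExpTime-complete \cite{MRS16}. Motik shows that the meta-modelling of OWL Full is undecidable and proposes two decidable semantics \cite{Motik}. Kubincov\'a et al.\ add an instantiation role to $\mathcal{SROIQ}$ under a HiLog-style semantics \cite{KKH}. None of these logics has comprehension. The closest Description Logic is that of Giordano and Policriti \cite{GP}. It has a power set constructor, but this denotes only the subsets that happen to lie in the domain, and neither extensionality nor foundation is assumed.

Full power sets have been studied in computable set theory. Multilevel syllogistic \cite{FOS} is the quantifier-free theory of membership and the Boolean operations. It remains decidable with general union \cite{CFS}, and with power set, singleton and a finiteness predicate \cite{COU,CU14}. For products, Cantone and Ursino decide the fragments without membership, first for the unordered product \cite{CU24} and recently for the ordered one \cite{CU26}. The preprint \cite{U19} treats the unordered product with membership, and \cite{Moh} treats a sorted setting. We know of no published procedure that allows products together with power set or general union over unsorted sets. Corollary~\ref{cor:mls} allows all of them at once. Its ordered pairs are those of Wiener \cite{Wiener}; we claim nothing about Kuratowski pairs.

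Several ingredients of the proof have precedents. Retaining boundedly many elements of each Venn region is central to the formative processes of \cite{COU}. The distinction between constructions with one and with several free arguments appears in the study of set constraints \cite{AKW,CP}, which concerns finite terms instead of sets. Shortening a run by Dickson's lemma is standard for well-structured transition systems \cite{FS}. Theorem~\ref{thm:undec} follows the reduction from Hilbert's tenth problem in \cite{CCP}.

\paragraph{Organization of the paper.}
Section~\ref{sec:case} presents a small case study. Section~\ref{sec:logic} defines $\LC$ and states the main results. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:correct} proves it correct. Section~\ref{sec:limits} contains the lower bounds, and Section~\ref{sec:concl} lists open questions.

\section{Case Study on Hydrography}\label{sec:case}

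We write $\has$ for the role that leads from a set to its members, $\isin$ for its inverse, and $[G]$ for the collection of all sets that meet the condition $G$. Example~\ref{ex:links} becomes
\[
Link \eqm [\,{=}2\,\has.\top \sqcap \forall\has.River\,],\qquad
Link\sqsubseteq\exists\isin.\{budget\},\qquad
({\le}5\,\has.\top)(budget).
\]
The first statement creates the links, the second places them in the budget, and the third bounds their number. Together they imply that there are at most three rivers. A constraint two levels above the rivers has changed what we know about the rivers themselves.

Example~\ref{ex:cantor} becomes $Group\eqm[\forall\has.Hydro]$ and $Group\sqsubseteq Hydro$. Now replace groups by confluences of two objects:
\[
Confluence\eqm[\,{=}2\,\has.\top\sqcap\forall\has.Hydro\,],\qquad Confluence\sqsubseteq Hydro .
\]
If there are two distinct hydrographic objects, this ontology is consistent, but each of its models has infinitely many levels. For this reason we consider both the hierarchies of finite level of \cite{MRS14} and arbitrary well-founded ones.

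\section{$\LC$}\label{sec:logic}

All sets are well-founded, and an \emph{atom} is an object that is not a set. A \emph{universe} is a non-empty set $\Delta$ of atoms and sets that contains all members of its sets. It has \emph{finite level} if $\Delta\subseteq S_N$ for some $N\in\mathbb N$ and some set $S_0$ of atoms.

Let $A$, $R$ and $a$ range over concept, role and individual names. Concepts are given by
\[
C,D ::= A\mid\Set\mid\{a\}\mid\neg C\mid C\sqcap D\mid{\ge}n\,R.C\mid{\ge}n\,\has.C\mid\exists\isin.C ,
\]
with the usual abbreviations. A \emph{description} $G$ is a Boolean combination of concepts ${\ge}n\,\has.C$. An ontology consists of a Tbox and an Abox, as in $\mathcal{ALCQ}$, and an Mbox with statements of the forms
\[
a\eqm A,\qquad A\eqm[G],\qquad{\sf finite}(A),\qquad{\sf infinite}(A).
\]

\begin{definition}[Model of an Ontology in $\LC$]
An interpretation $\I$ has a universe $\Delta$ as its domain. The usual constructors have their usual meaning, and $\Set^\I$ consists of the sets in $\Delta$. An element satisfies ${\ge}n\,\has.C$ if it has at least $n$ members in $C^\I$. It satisfies $\exists\isin.C$ if it is a member of an element of $C^\I$. An arbitrary subset $X\subseteq\Delta$ \emph{meets} ${\ge}n\,\has.C$ if $|X\cap C^\I|\ge n$, and this extends to descriptions. We call $\I$ a \emph{model} if it satisfies the Tbox and the Abox, and
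\begin{enumerate}
\item $a^\I=A^\I$ for each statement $a\eqm A$;
\item $A^\I=\{X\subseteq\Delta\mid X\text{ meets }G\}$ for each statement $A\eqm[G]$;
\item $A^\I$ is finite for each ${\sf finite}(A)$ and infinite for each ${\sf infinite}(A)$.
\end{enumerate}
An ontology is \emph{consistent} if it has a model.
\end{definition}

Since $A^\I\subseteq\Delta$, the second clause forces every subset that meets $G$ to be an element of the domain. The canonical models of \cite{MRS14} are finite universes. Hence an $\mathcal{ALCQM}$-ontology is consistent in the sense of that paper if and only if it has a model of finite level in our sense.

\begin{theorem}[Decidability]\label{thm:main}
Consistency in $\LC$ is decidable. For ontologies without statements ${\sf infinite}(A)$, the existence of a model of finite level is also decidable, and it is equivalent to the existence of a finite model.
\end{theorem}

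Subsumption and instance checking reduce to consistency in the usual way. For the application to set theory, let $s\otimes t=\{\{a,b\}\mid a\in s,b\in t\}$. Let $\times$, ${\sf dom}$ and ${\sf ran}$ refer to the Wiener pair $\langle a,b\rangle=\{\{\{a\},\emptyset\},\{\{b\}\}\}$.

\begin{corollary}\label{cor:mls}
Consider Boolean combinations of formulas $s\in t$, $s=t$ and ${\sf Finite}(s)$, whose terms are built from variables with
\[
\emptyset,\quad\cup,\quad\setminus,\quad\{\cdot\},\quad\Pow,\quad\textstyle\bigcup,\quad\otimes,\quad\times,\quad{\sf dom},\quad{\sf ran}.
\]
Their satisfiability is decidable over pure well-founded sets, and also over hereditarily finite sets.
\end{corollary}

\begin{proof}
Let ${\sf sg}(y)=\{\{a\}\mid a\in y\}$. Then $y\times z=({\sf sg}(y)\otimes\{\emptyset\})\otimes{\sf sg}({\sf sg}(z))$, so we may replace $\times$ by ${\sf sg}$. It suffices to treat conjunctions of literals in which every subterm is named by a variable. For each variable $x$ take $a_x\eqm A_x$, and add $\top\sqsubseteq\Set$. Membership, equality, finiteness, their negations, the Boolean operations and singletons translate directly. The other operations translate as follows.
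\[
\begin{array}{ll}
x=\Pow(y) & A_x\eqm[\forall\has.A_y]\\
x={\sf sg}(y) & A_x\eqm[{=}1\,\has.\top\sqcap\exists\has.A_y]\\
x=y\otimes z & A_x\eqm[{\le}2\,\has.\top\sqcap\forall\has.(A_y\sqcup A_z)\sqcap\exists\has.A_y\sqcap\exists\has.A_z]\\
x=\bigcup y & A_x\equiv\exists\isin.A_y\\
x={\sf dom}(y)\quad & A_x\equiv\exists\isin.(One\sqcap\exists\isin.(Left\sqcap\exists\isin.(Pair\sqcap A_y)))\\
x={\sf ran}(y) & A_x\equiv\exists\isin.\exists\isin.(Right\sqcap\exists\isin.(Pair\sqcap A_y))
\end{array}
\]
Here $One$ is ${=}1\,\has.\top$, $Right$ is $One\sqcap\exists\has.One$, $Left$ is ${=}2\,\has.\top\sqcap\exists\has.One\sqcap\exists\has.\forall\has.\bot$, and $Pair$ is ${=}2\,\has.\top\sqcap\exists\has.Left\sqcap\exists\has.Right$.

A universe contains the members of its sets, so in any model each operation has its true value. Conversely, a satisfying assignment gives a model on the least universe containing its values. For hereditarily finite sets, add $A\equiv\top$ and ${\sf finite}(A)$ for a new name $A$. \qed
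\end{proof}

\section{Checking Consistency of an Ontology in $\LC$}\label{sec:alg}

We first replace ontologies by constraints on coloured universes. We then define the finite objects for which the algorithm searches.

A \emph{structure} is a well-ordered set $D$ with a colouring $c:D\to T$, where $T$ is finite. Its elements are divided into \emph{atoms} and \emph{containers}. Each container $y$ has an \emph{extension} $\ext(y)\subseteq\{x\mid x<y\}$, and distinct containers have distinct extensions. If $x\in\ext(y)$, then $x$ is a \emph{member} of $y$ and $y$ is a \emph{parent} of $x$. By the Mostowski collapse, non-empty structures are just coloured universes with a well-order that extends membership.

Fix a threshold $k\ge2$ and put $t=|T|$. The \emph{profile} $\pr(X)$ of $X\subseteq D$ maps each colour $u$ to $\min(k,|X\cap c^{-1}(u)|)$. The profile of a container is that of its extension. The profile of an atom is a special symbol. The profile of a disjoint union is determined by the profiles of its parts.

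\begin{definition}[System]
A \emph{system} consists of $T$, $k$ and finite tables $\All$, $\Gen$, $\Req$ and $\Glob$. A structure $D$ is a \emph{model} of the system if:
\begin{description}
\item[(S1)] $\pr(y)\in\All(c(y))$ for every element $y$;
\item[(S2)] every $X\subseteq D$ with $\pr(X)\in\Gen$ is the extension of a container;
\item[(S3)] for every element $x$ and every set of colours $J\in\Req(c(x))$, some parent of $x$ has its colour in $J$;
\item[(S4)] the pair consisting of $\pr(D)$ and the set of colours that occur infinitely often belongs to $\Glob$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:translate}
From an ontology we can compute a system whose models have the same universes as the models of the ontology. If there are no statements ${\sf infinite}(A)$, then $(\pi,I)\in\Glob$ implies $(\pi,\emptyset)\in\Glob$.
\end{lemma}

\begin{proof}
Rewrite the Abox as Tbox axioms with nominals. Replace $a\eqm A$ by $\{a\}\sqsubseteq\Set$ and $A\equiv\exists\isin.\{a\}$. For each $A\eqm[G]$, add $A\equiv\Set\sqcap G$. Let $k\ge2$ exceed all numbers in the ontology. A colour is a set of subconcepts that respects the Boolean connectives and the Tbox. A profile over these colours determines the truth of every number restriction.

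The table $\All(\tau)$ contains the profiles that agree with $\tau$ on $\Set$ and on each ${\ge}n\,\has.C$, and that satisfy one more condition: if $C\in\tau$ and $\exists\isin.C$ is a subconcept, then all member colours contain $\exists\isin.C$. For each $\exists\isin.C\in\tau$, the table $\Req(\tau)$ contains the set of colours that contain $C$. The table $\Gen$ contains the profiles that meet the description of some comprehension statement.

Finally, $\Glob$ says that the domain is non-empty, that each nominal holds exactly once, and that the finiteness and infinity statements hold. It also says that, for each occurring colour $\tau$ and each role name $R$, some profile $p\le\pr(D)$ agrees with $\tau$ on all ${\ge}n\,R.C$.

Colouring each element of a model of the ontology by the subconcepts it satisfies gives a model of the system. Conversely, in a model of the system, read the concept and individual names off the colours. Give each element a set of $R$-successors with a profile $p$ as above. By induction on concepts, each element satisfies exactly the subconcepts in its colour. Then (S2) gives the comprehension statements. \qed
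\end{proof}

An infinite model will be described by a finite \emph{seed} and a \emph{plan} for growing it. The \emph{solid} elements of the seed have all their requirements met inside the seed. The \emph{virtual} elements rely on the plan. Growth takes place in finitely many phases.

Put $m=t(k+t+2)+t^2$. A \emph{label} is a pair of a colour and a \emph{phase} in $\{0,\dots,m+t\}$. A \emph{plan} consists of:
\begin{itemize}
\item a profile $\pi$;
\item a set $\Lambda$ of solid labels, a set $Q$ of virtual labels and a subset $Q_0\subseteq Q$;
\item a set $E$ of at most $m$ \emph{constants}, each with a label in $\Lambda$ and a set of colours that it \emph{absorbs}.
\end{itemize}
Given a profile $p$, we call a colour $u$ \emph{wide} if $p(u)=k$ and $u$ occurs in $Q$.

\begin{definition}[Star]
A \emph{star} for $(u,i)\in Q$ is a partial map $f$ from subsets of $E$ to $Q$ with two properties.
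\begin{enumerate}
\item If $f(\sigma)=(d,j)$, then $\All(d)$ contains the profile of $\sigma$ together with one further element of colour $u$. Moreover, $j\ge i$ and $j$ is at least the phase of each constant in $\sigma$.
\item Each $J\in\Req(u)$ contains the colour of a value of $f$, or the colour of a constant of phase greater than $i$ that absorbs $u$.
\end{enumerate}
\end{definition}

\begin{definition}[Valid Plan]
A plan is \emph{valid} if the following hold.
\begin{description}
\item[(P1)] If $I$ is the set of colours occurring in $Q$, then $(\pi,I)\in\Glob$ and $\pi(u)=k$ for all $u\in I$.
\item[(P2)] Let $p\in\Gen$ with $p\le\pi$. Choose at most one label from $\Lambda$ and at most one from $Q$, so that their colours, counted with multiplicity, fit into $p$. Suppose that a label from $Q$ was chosen or that some colour is wide. Then there is $(d,j)\in Q$ with $p\in\All(d)$ such that $j$ is at least the phases of the chosen labels, and $j>i$ for every $(u,i)\in Q$ with $u$ wide.
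\item[(P3)] There is a countable $Q$-labelled forest in which every label of $Q$ occurs infinitely often. It has one root for each label in $Q_0$, and any number of \emph{extra roots} whose colours allow atoms. Each node carries a star $f$ for its label, and has one child, labelled $f(\sigma)$, for each $\sigma$ in the domain of $f$.
\end{description}
\end{definition}

\begin{definition}[Seed]
A \emph{seed} for a plan is a finite structure whose elements are either solid, with a label in $\Lambda$, or virtual, with a label in $Q$. The colour of an element is that of its label, and the constants are distinct solid elements. We require:
\begin{description}
\item[(F1)] (S1) holds, the whole seed has profile $\pi$, and each label in $Q_0$ is carried by a virtual element;
\item[(F2)] all members are solid, and the phase of a member is at most that of its parent, and smaller if the parent is a constant;
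\item[(F3)] (S2) holds for sets of solid elements, and (S3) holds for solid elements;
\item[(F4)] a constant that absorbs $u$ has at least $k$ members of colour $u$ that are not constants.
\end{description}
\end{definition}

The algorithm computes the system of Lemma~\ref{lem:translate} and enumerates the valid plans. For each of them it searches for a seed, up to the size bound of Lemma~\ref{lem:small} below. It reports that the ontology is consistent if and only if it finds one.

\section{Correctness of the Algorithm for $\LC$}\label{sec:correct}

We begin with two lemmas about arbitrary structures. Whenever $x$ has a parent of colour $d$, fix one and call it $w(x,d)$. For $U\subseteq D$ put
\[
w(U)=\{w(x,d)\mid x\in U,\ w(x,d)\text{ defined}\},\qquad
U^+=U\cup w(U)\cup\{y\mid\ext(y)\subseteq U\}.
\]
If $U$ is finite, so is $U^+$. By ``the first $n$ elements of a colour'' we mean all of them if there are fewer than $n$.

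The first lemma says that the containers needed by $U$ can be given distinct extensions inside $U$.

\begin{lemma}[Homes]\label{lem:homes}
There is a computable $M=M(t,k)\ge k$ such that every structure with $t$ colours has a finite subset $P$ with the following properties.
\begin{enumerate}
\item $P$ contains the first $k$ elements of each colour, and at most $M$ atoms.
\item For every finite $U\supseteq P$ there is an injective map $h$ from the containers in $P\cup w(U)$ to subsets of $U$. The set $h(y)$ has the profile of $y$, its elements precede $y$, and $x\in h(w(x,d))$ for all $x\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=40kt^3$ and $M=4t(t+1)K$. The \emph{pool} $\Pi_u$ consists of the first $K$ elements of colour $u$. For a container $y$ let $W(y)=\{x\mid w(x,c(y))=y\}$. These sets are disjoint for containers of the same colour, so each element lies in at most $t$ of them.

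A set is \emph{loose in $u$} if it has at least $k$ elements of colour $u$, not all in $\Pi_u$. It is \emph{loose} if it is loose in some colour. We apply these words to containers through their extensions. A container $y$ is \emph{anchored} if, for some $u$, it is loose in $u$ and $|W(y)\cap\Pi_u|>K/2$. There are at most $t^2$ anchored containers.

\medskip\noindent\emph{Choice of $P$.}
Let $\Gamma_0$ consist of the following elements:
\begin{itemize}
\item the pools;
\item for each anchored $y$, at most $kt+1$ members that form a loose set with the profile of $y$;
\item for any two anchored containers, a member of exactly one of them.
\end{itemize}
Then $|\Gamma_0|\le2tK$. Given a finite $\Gamma\supseteq\Gamma_0$, call a container \emph{linear} if it is not loose and has exactly one member outside $\Gamma$, its \emph{tail}. Let $P(\Gamma)$ be the least set that contains $\Gamma\cup w(\Gamma)$ and the tails of its own linear elements. This set grows with $\Gamma$. It is a union of at most $(t+1)|\Gamma|$ descending chains, each with only one non-linear element. So it is finite and has at most $(t+1)|\Gamma|$ non-linear elements.

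Start with $\Gamma=\Gamma_0$. As long as some element is the tail of more than $2(t+1)$ elements of $P(\Gamma)$, add it to $\Gamma$. Those elements then have all their members in $\Gamma$ and stay non-linear. After $s$ steps we therefore have $2(t+1)s\le(t+1)(|\Gamma_0|+s)$, that is, $s\le|\Gamma_0|$. So the process stops with $|\Gamma|\le4tK$. Put $P=P(\Gamma)$. It has at most $M$ non-linear elements, and hence at most $M$ atoms.

\medskip\noindent\emph{Choice of $h$.}
Put $N(y)=(W(y)\cap U)\setminus\Gamma$. If $y\in P\cup w(U)$ and $N(y)=\emptyset$, then $y\in P$. We treat three classes of containers in turn.
\begin{enumerate}
\item If $y$ is anchored, put $h(y)=\ext(y)\cap U$. By the choice of $\Gamma_0$, these sets are distinct and loose and have the right profiles.
\item Suppose that $y$ is not loose, and that either $\ext(y)\subseteq\Gamma\cup N(y)$ or $y$ is a linear element of $P$. Put $h(y)=\ext(y)$. These sets lie in $U$, and they differ from the previous ones because they are not loose.
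\item For any other $y$, call a colour $u$ \emph{open} if $y$ is loose in $u$ or has a member of colour $u$ outside $\Gamma\cup N(y)$. For each open $u$, drop from $\ext(y)$ the elements of colour $u$ outside $W(y)\cap U$, and insert $j_u$ elements of $\Pi_u\setminus W(y)$. Here $j_u=k$ if $y$ is loose in $u$, and otherwise $j_u$ is the number of elements dropped. We call the resulting sets the \emph{candidates} for $y$.
\end{enumerate}
Let $y$ be in the third class and let $u$ be open. Then $y$ has a member of colour $u$ outside the pool, so $\Pi_u$ has $K$ elements and they all precede $y$. Also $|\Pi_u\setminus W(y)|\ge K/2$, because either $y$ is loose in $u$ and not anchored, or $y$ has fewer than $k$ members of colour $u$. Every candidate thus has the properties required of $h(y)$, and its part outside $\Gamma$ is $N(y)$.

Some colour is open and $1\le j_u\le k$, so there are at least $K/2$ candidates. If $N(y)=\emptyset$, then $y$ lies in $P$ and is either loose or has two members outside $\Gamma$. In this case $\sum_uj_u\ge2$, and there are at least $\binom{K/2}{2}$ candidates.

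It remains to count the containers $y'$ that may already have taken a candidate. They satisfy $h(y')\setminus\Gamma=N(y)$. If $N(y)\ne\emptyset$, such a $y'$ is anchored, or has $N(y')=N(y)$, or is a linear element of $P$ whose tail is the only element of $N(y)$. There are at most $t^2+t+2(t+1)<K/2$ of these. If $N(y)=\emptyset$, such a $y'$ is a non-linear element of $P$, and there are at most $M<\binom{K/2}{2}$ of these. So we can choose the values of $h$ greedily. \qed
\end{proof}

The map $h$ ignores comprehension: it may leave unoccupied a set that has to exist. We repair this with the theorem of Mendelsohn and Dulmage \cite{MD}. It states that the union of two matchings $\mu,\mu'$ in a finite bipartite graph contains a matching that covers all left vertices covered by $\mu$ and all right vertices covered by $\mu'$.

\begin{lemma}[Removal]\label{lem:removal}
Let $P$ be as in Lemma~\ref{lem:homes} and let $U\supseteq P$ be finite. There is a structure $D'\subseteq U^+$, with the order and colours of $D$ but with new extensions, such that $U'=U\cap D'$ satisfies:
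\begin{description}
\item[(R1)] $U'$ contains $P$ and all atoms of $U$;
\item[(R2)] each element of $D'$ keeps its profile, and its members lie in $U'$;
\item[(R3)] if $x\in U'$ has a parent of colour $d$ in $D$, then it has one in $D'$;
\item[(R4)] every subset of $U'$ that is an extension in $D$ is an extension in $D'$.
\end{description}
\end{lemma}

\begin{proof}
We view injective partial maps from containers to sets as matchings. Put $U_0=U$ and $\mu_0=\ext$. Given $U_i\supseteq P$ and $\mu_i$, let $h_i$ be the map of Lemma~\ref{lem:homes} for $U_i$. Let $\mu_i'$ be the restriction of $\mu_i$ to the containers whose value is a subset of $U_i$. Choose a matching $\mu_{i+1}\subseteq h_i\cup\mu_i'$ whose domain includes that of $h_i$ and whose range includes that of $\mu_i'$. Let $U_{i+1}$ consist of the atoms of $U$ and the elements of $U_i$ in the domain of $\mu_{i+1}$. Then $P\subseteq U_{i+1}\subseteq U_i$.

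By induction, $\mu_{i+1}(y)$ is a subset of $U_i$ that has the profile of $y$ and precedes $y$. Moreover, $x\in\mu_{i+1}(w(x,d))$ for $x\in U_i$, and every subset of $U_i$ that is an extension in $D$ lies in the range of $\mu_{i+1}$. The domain of $\mu_1$ lies in $U^+$. The later domains decrease, because the domain of $h_{i+1}$ is included in that of $h_i$. Hence every element of $U$ in the domain of $\mu_{i+1}$ belongs to $U_{i+1}$.

Choose $i$ with $U_{i+1}=U_i$. Let $D'$ be the union of $U_i$ and the domain of $\mu_{i+1}$, with extensions given by $\mu_{i+1}$. Then $U'=U_i$ and (R1)--(R4) hold. \qed
\end{proof}

We now shorten finite models. The idea is to regard the subsets of an initial segment as atoms of the rest of the model.

\begin{lemma}[Small Finite Models]\label{lem:small}
If a system has a finite model, then it has one whose size is bounded by a computable function of the system.
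\end{lemma}

\begin{proof}
Let $D$ be a finite model of least size $n$, and let $D_j$ consist of its first $j$ elements. The \emph{kind at $j$} of a subset $Z\subseteq D_j$ records three things:
\begin{itemize}
\item the profile of $Z$;
\item whether $Z$ is the extension of a container in $D_j$;
\item the set of colours of the containers $y\notin D_j$ with $\ext(y)\cap D_j=Z$.
\end{itemize}
Let $r$ be the number of possible kinds and put $M=M(t+r,k)$. Let $v_j\in\mathbb N^r$ count the subsets of $D_j$ of each kind. Write $v\preceq v'$ if, in each coordinate $\kappa$, either $v(\kappa)=v'(\kappa)$ or $M\le v(\kappa)\le v'(\kappa)$.

We claim that there are no $i<j$ with $v_i\preceq v_j$. This suffices, for the following reason. The sequences with this property, in which the entries of the $j$-th vector sum to $2^j$, form a computable, finitely branching tree. By Dickson's lemma \cite{Dickson} the tree has no infinite branch. So it is finite, and its height is a computable bound on $n$.

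Suppose that $i<j$ and $v_i\preceq v_j$. Form a structure $\widehat D$ that starts with a new atom $\widehat Z$ for each $Z\subseteq D_j$, coloured by its kind at $j$, and continues with $D\setminus D_j$. A container $y$ gets the extension
\[
\{\widehat Z\}\cup(\ext(y)\setminus D_j),\qquad\text{where } Z=\ext(y)\cap D_j .
\]
Take $P$ for $\widehat D$. Since $P$ has at most $M$ atoms, there is a kind-preserving injection $\theta:\Pow(D_i)\to\Pow(D_j)$ whose range contains every $Z$ with $\widehat Z\in P$. Let $U$ consist of $D\setminus D_j$ and the atoms $\widehat{\theta Z}$ for $Z\subseteq D_i$. Then $U^+=U$. Lemma~\ref{lem:removal} gives a structure $D'$ that retains all these atoms.

Let $D^*$ consist of $D_i$ followed by $D'\cap(D\setminus D_j)$. By (R2), each container $y$ of the second part has an extension $\{\widehat{\theta Z}\}\cup Y$ in $D'$, where $Y\subseteq D\setminus D_j$. In $D^*$ we give it the extension $Z\cup Y$. The set $Z$ has the same kind as the original set $\ext(y)\cap D_j$, and $Y$ has the profile of $\ext(y)\setminus D_j$. So $y$ keeps its profile, and (S1) holds. If $Y=\emptyset$, this kind says that $Z$ is not the extension of a container in $D_i$. Hence all extensions in $D^*$ are distinct.

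For (S2), let $Z\cup Y\subseteq D^*$ have its profile in $\Gen$, with $Z\subseteq D_i$ and $Y$ disjoint from $D_i$. Suppose that it is not the extension of a container in $D_i$. Then $\theta Z\cup Y$ has the same profile, so it is the extension of a container of $D$. This container lies outside $D_j$, because $Y\neq\emptyset$ or by the kind of $Z$. By (R4), $\{\widehat{\theta Z}\}\cup Y$ is an extension in $D'$, so $Z\cup Y$ is one in $D^*$.

For (S3), elements outside $D_i$ are covered by (R3). Let $x\in D_i$ have a parent $y\notin D_i$ in $D$, and put $Z=\ext(y)\cap D_i$. The kind of $Z$ records $c(y)$. So $\widehat{\theta Z}$ has a parent of that colour in $\widehat D$, and hence in $D'$. In $D^*$ this is a parent of $x$.

For (S4), the coordinates that count singletons show that $\pr(D_i)=\pr(D_j)$. By (R1), the second part keeps its profile. So $D^*$ is a model with fewer than $n$ elements, a contradiction. \qed
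\end{proof}

\begin{theorem}[Termination]\label{thm:term}
It is decidable whether some valid plan has a seed.
\end{theorem}

\begin{proof}
There are finitely many plans, and (P1) and (P2) are finite checks. After the roots are arranged along one branch, (P3) asks for a labelled tree of bounded degree with a monadic second-order property. This is decidable by Rabin's theorem \cite{Rabin}. Now take as new colours the constants, the solid labels and the virtual labels. Conditions (F1)--(F4) then have the forms (S1)--(S4). So the seeds of a plan are the finite models of a computable system, and Lemma~\ref{lem:small} applies. \qed
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
If a system has a model, then some valid plan has a seed.
\end{theorem}

\begin{proof}
Let $D$ be a model.

\medskip\noindent\emph{Constants and labels.}
Let $H_{u,d}$ be the set of containers of colour $d$ with infinitely many members of colour $u$. The constants are the first $k+t+2$ elements of each colour, and the last element of each $H_{u,d}$ that has one. A constant absorbs $u$ if it has infinitely many members of colour $u$. The phase of $x$ is the number of constants $e\le x$ plus the number of colours all of whose elements precede $x$. Phases are monotone in the order, and they increase strictly at constants.

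Let $\pi=\pr(D)$, and let $Q$ be the set of labels that occur infinitely often. Then (P1) holds.

\medskip\noindent\emph{Sources of infinity.}
Draw an edge $q\to q'$ between labels of $Q$ if there are infinitely many pairwise disjoint pairs $(x,y)$ with $x\in\ext(y)$ and labels $q,q'$. If there is no such edge, then some finite set meets all these pairs. A \emph{source} is a strongly connected component that no edge enters from outside. It is \emph{atomic} if infinitely many atoms have their label in it.

Let $F_0$ be a finite set that contains the constants, the elements with a label outside $Q$, the finite sets just mentioned, and the atoms with a label in a non-atomic source. For a non-atomic source $S$, let $D_S$ be the set of elements outside $F_0$ with a label in $S$. They are containers, and their members lie in $F_0\cup D_S$.

Rank the elements of $D_S$ by membership within $D_S$. By extensionality, each finite rank has only finitely many elements. Since $D_S$ is infinite, all finite ranks occur. By K\"onig's lemma, $D_S$ contains an infinite sequence in which each element is a member of the next. Fix one and call it the \emph{ray} of $S$.

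\medskip\noindent\emph{The seed.}
Refine the colouring so that each constant has its own colour and the elements of each ray are marked with its source. Take $P$ for this colouring. Let $F$ be the least set containing $F_0\cup P$ that satisfies the following condition, stated for the original colours:
\begin{quote}
$(*)$ if $y\in F$ has only finitely many members of colour $u$, then they lie in $F$.
\end{quote}
By well-foundedness and K\"onig's lemma, $F$ is finite. The labels that occur outside $F$ are exactly those in $Q$. Let $\Lambda$ be the set of labels that occur in $F$.

Apply Lemma~\ref{lem:removal} with $U=F$. Declare the elements of $U'$ solid and the other elements of $D'$ virtual. Each ray has a solid element, by (R1). By (R3), its last solid element has a parent on the same ray, which must be virtual. Let $Q_0$ consist of the labels of these parents, one for each non-atomic source. Now (F1)--(F4) follow from (R1)--(R4). For (F4) we use that the refined profiles distinguish constants from other elements.

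\medskip\noindent\emph{Condition (P2).}
Represent the chosen label from $\Lambda$ by an element of $F$, and the chosen label from $Q$ by an element outside $F$. Since $p\le\pi$, there is a set $Y$ of profile $p$ that contains the representatives, all elements of wide colours, and only finitely many other elements.

If no colour is wide, then $Y$ is finite and $Y\not\subseteq F$. The container with extension $Y$ exists by (S2) and lies outside $F$ by $(*)$. Its label is as required.

Otherwise, delete from $Y$ one element of a wide colour that is neither a representative nor the last of its colour. There are infinitely many ways to do this, so one of them gives the extension of a container outside $F$. This container follows the representatives and all elements of wide colours. So its label is as required.

\medskip\noindent\emph{Stars.}
Let $x\notin F$ have colour $u$, and designate at most two of its parents outside $F$. We show that some star for the label of $x$ takes their labels as values, at distinct arguments.

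For each colour $d$ of a parent of $x$, pick one such parent $y$. If $y\in F$, then $y\in H_{u,d}$ by $(*)$. If in that case $H_{u,d}$ has a last element, it is a constant of greater phase that absorbs $u$, and we discard $y$. If it has none, we replace $y$ by a later element of $H_{u,d}$ outside $F$. Together with the designated parents we obtain at most $t+2$ containers $y>x$ outside $F$. Each has $x$ as a member or has infinitely many members of colour $u$.

It suffices to find distinct sets $\sigma_y\subseteq E$ that precede $y$ and satisfy $\pr(\sigma_y\cup\{x\})=\pr(y)$, and to map $\sigma_y$ to the label of $y$. If $\ext(y)\setminus\{x\}\subseteq E$, take this set. Such a $y$ has $x$ as a member, so these choices are distinct. For any other $y$, consider each colour in which $\ext(y)\setminus\{x\}$ has a non-constant element. Replace its elements of that colour by the same number, capped at $k$, of the first $k+t+2$ elements of the colour. This can be done in at least $t+2$ ways, so distinct choices exist.

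\medskip\noindent\emph{Condition (P3).}
Every label of $Q$ now has a star, and each edge $q\to q'$ is realized by a star for $q$ with value $q'$. We build the forest by prescribing stars along certain paths and using arbitrary stars elsewhere. Call a node \emph{spare} if its star has not been prescribed yet. Given infinitely many spare nodes with label $q$, none below another, we can make every label reachable from $q$ occur infinitely often. Every label is reachable from some source $S$, and there are three cases.
\begin{enumerate}
\item $S$ is atomic. Then extra roots provide infinitely many spare nodes with a label in $S$.
\item $S$ is not atomic, and some element of $D_S\setminus F$ has two parents in $D_S\setminus F$. This gives a star with values in $S$ at two distinct arguments. From the root for $S$, walk inside $S$ to this star, continue from one of the two children, and leave the other spare. Repeat this forever.
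\item $S$ is not atomic, and each element of $D_S\setminus F$ has at most one parent there. The elements of $D_S\setminus F$ with no member in $D_S\setminus F$ have extensions inside $F$, so they are finitely many. The upward paths from them cover $D_S\setminus F$. Hence all but finitely many elements of $D_S\setminus F$ have a parent there. So each edge that starts in $S$ is realized by a star that also has a value in $S$. From the root for $S$, follow an infinite walk in $S$ that uses each of these stars infinitely often. Every label of $S$ occurs infinitely often, and every label outside $S$ with an edge from $S$ gets infinitely many spare nodes. \qed
\end{enumerate}
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If some valid plan has a seed, then the system has a model.
\end{theorem}

\begin{proof}
We enlarge the seed by new virtual elements. Each virtual element carries a subtree of the forest of (P3) whose root has its label. First add a virtual atom for each extra root, and choose a virtual element of the seed for each label in $Q_0$. These elements carry the trees of the forest. The other virtual elements of the seed carry arbitrary subtrees with the right label.

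For a set $X$ of elements we \emph{propose} a label in two cases.
\begin{description}
\item[(a)] Suppose that $X=\{x\}\cup\sigma$, where $x$ is virtual and $\sigma$ is in the domain of the star at the root of its tree. We propose the label and the subtree of the corresponding child.
\item[(b)] Otherwise, suppose that $\pr(X)\in\Gen$, and that $X$ has a virtual element or a wide colour. By (P1), $\pr(X)\le\pi$. Apply (P2) to the labels of a solid and of a virtual element of $X$, each of highest phase, as far as such elements exist. We propose the resulting label, with an arbitrary subtree for it.
\end{description}
If the proposed label has phase $j$, then all elements of $X$ have phase at most $j$. Only finitely many have phase $j$, since virtual elements of wide colours have smaller phase.

The \emph{final extension} of a constant is its extension in the seed, together with all virtual elements of smaller phase whose colour it absorbs. By (F4) this does not change its profile. All other elements keep their extensions.

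We run through the phases $j=0,\dots,m+t$, with $\omega$ rounds for each. In a round we consider every set $X$ of present elements whose proposed label has phase $j$. We add a virtual container with extension $X$ and that label, unless $X$ is already the extension of a virtual element or is the final extension of a solid one.

The last test can be made at that moment. In case (a) it never applies, because a final extension with a virtual element also has solid elements that are not constants, by (F4). In case (b) only solid elements with the profile of $X$ matter. The colours of $Q$ that they absorb are wide, so all virtual elements of these colours have phase below $j$ and are already present.

Order the resulting set by phase. Within a phase, put first the seed elements in their own order, then the new atoms, and then the new containers by round, well-ordering each round arbitrarily. By (F2) and the construction, members precede their parents. Solid containers have distinct final extensions, since their solid parts are distinct. Virtual containers of the seed have only solid members, so their extensions also differ from these. New containers have new extensions by construction. We have thus defined a structure.

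Every set with a proposed label of phase $j$ is considered in some round, because only finitely many of its elements have phase $j$. So it is an extension. Under (a), it is the extension of a new container with the proposed label and subtree.

Condition (S1) follows from (F1), the definition of stars and (P2). For (S2), let $\pr(X)\in\Gen$ and suppose that $X$ has no proposed label. Then $X$ consists of solid elements and has no wide colour. By (F3) it is the extension of a container of the seed. That container absorbs no colour of $Q$, so its extension is still $X$. Condition (S3) holds for solid elements by (F3), and for virtual elements by their stars.

Finally, distinct nodes of the forest give distinct elements, since $\{x\}\cup\sigma$ determines $x$ and $\sigma$, and the roots have no virtual members. So the infinite colours are exactly the colours of $Q$. The profile of the whole structure is still $\pi$, and (P1) gives (S4). \qed
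\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The first claim follows from Lemma~\ref{lem:translate} and Theorems~\ref{thm:term}, \ref{thm:sound} and \ref{thm:complete}.

For the second, let $D$ be a model of finite level. Put $U_0=P$ and $U_{i+1}=U_i^+$. For $i\ge1$, each element of $U_{i+1}\setminus U_i$ has a member in $U_i\setminus U_{i-1}$, so it has rank at least $i$. The sequence therefore stops at a finite $U$ with $U^+=U$. Lemma~\ref{lem:removal} gives a finite structure that satisfies (S1)--(S3) and has the profile of $D$. It satisfies (S4) by the last clause of Lemma~\ref{lem:translate}. Conversely, every finite model has finite level. The existence of a finite model is decidable by Lemma~\ref{lem:small}. \qed
\end{proof}

\section{Lower Bounds}\label{sec:limits}

Both results of this section hold for arbitrary models and for models of finite level. The first shows that the counters in Lemma~\ref{lem:small} reflect something the logic can express. It matches decrements to earlier increments, as in \cite{CW}.

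\begin{proposition}
Consistency in $\LC$ is ExpSpace-hard.
\end{proposition}

\begin{proof}
Consider counter machines without zero tests, whose counters start at zero and whose transitions increment or decrement one counter. Reachability of a target state, different from the initial one, is ExpSpace-hard \cite{Lipton}.

Let $Step$ be the disjoint union of one concept for each transition. State ${\sf finite}(Step)$, $Step(start)$ and
\[
Step\sqsubseteq{\le}1\,\has.Step,\qquad Step\sqcap\neg\{start\}\sqsubseteq\exists\isin.Step .
\]
By finiteness and well-foundedness, the steps form a single descending chain from $start$. Inclusions with $\forall\has$ and $\exists\has$ say that this chain is a path from the initial state to the target. For each counter $i$, let $Inc_i$ and $Dec_i$ collect the steps that change it, and add
\[
Dec_i\sqsubseteq\exists\isin.Tok_i,\qquad
Tok_i\sqsubseteq{\le}1\,\has.\top\sqcap\exists\isin.Inc_i,\qquad
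Inc_i\sqsubseteq{\le}1\,\has.Tok_i .
\]
This assigns to each decrement its own increment. The increment has higher rank, so it comes earlier in the path, and the path is a run.

Conversely, given a run, match decrements to earlier increments and build the steps from last to first. Each step contains a fixed atom and the next step, if there is one. A matched increment also contains the singleton of its decrement. This gives a finite model. \qed
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
Consistency is undecidable if $\LC$ is extended with any one of the following:
\begin{enumerate}
\item concepts $\exists R^-.C$, for role names $R$;
\item concepts ${\le}1\,\isin.C$;
\item concepts $\exists{\supseteq}.C$, satisfied by the sets that have a subset in $C^\I$.
\end{enumerate}
\end{theorem}

\begin{proof}
Solvability over $\mathbb N$ of finite sets of equations $x=1$, $x+y=z$ and $xy=z$ is undecidable \cite{Mat}. We may assume that the variables within an equation are distinct.

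Represent the variables by pairwise disjoint concepts $A_x\sqsubseteq\neg\Set$ with ${\sf finite}(A_x)$. The equation $x=1$ becomes $A_x\equiv\{a_x\}$. The other equations say that $A_z$ has the same size as $A_x\sqcup A_y$ or as $A_x\otimes A_y$, where $\otimes$ is defined as in Corollary~\ref{cor:mls}. So it suffices to express $|B|\le|B'|$ for disjoint finite concepts $B$ and $B'$.

In the first extension, use a new role with $B'\sqsubseteq{\le}1\,R.\top$ and $B\sqsubseteq\exists R^-.B'$. In the other two, define $H$ as $B\otimes B'$ and take a new concept $F\sqsubseteq H$ with $B\sqsubseteq\exists\isin.F$. It remains to say that each element of $B'$ belongs to at most one set in $F$. In the second extension this is $B'\sqsubseteq{\le}1\,\isin.F$. In the third it is
\[
H'\eqm[{=}3\,\has.\top\sqcap{=}2\,\has.B\sqcap{=}1\,\has.B'],\qquad H'\sqsubseteq\exists{\supseteq}.(H\sqcap\neg F).
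\]
Every model thus gives a solution. Conversely, a solution gives a finite model, which consists of atoms and the finitely many sets required by the comprehension statements. \qed
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

The power sets that underlie the semantics of $\mathcal{ALCQM}$ can be brought into its language without losing decidability. Meta-concepts can be defined by comprehension, and the hierarchy may be transfinite. The same procedure decides a quantifier-free set theory in which power set, general union and products occur together.

We have not determined the exact complexity. The lower bound is ExpSpace, while Lemma~\ref{lem:small} relies on Dickson's lemma and gives no primitive recursive bound. We have also not treated statements ${\sf infinite}(A)$ over models of finite level.

Our method needs ordered pairs that can be recognized by counting members. The definition of a Kuratowski pair asks two sets to share an element, and the removal lemma does not preserve this. It would be interesting to characterize the pairing functions for which Corollary~\ref{cor:mls} holds.

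\end{document}
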